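# Polynomial Activizers: The Exact Dimension of the Hard Thresholds in Active Learning

Claude

*Autonomous unpublished manuscript*

## Introduction

An activizer turns a passive learning algorithm into an active one that needs fewer labels. Hanneke [9, 10] proved that every VC class has one: on each nontrivial target and distribution, a passive label complexity $\Lambda_p$ becomes $o(\Lambda_p)$. He left open how large this gain is. The ratio of the two complexities can grow arbitrarily slowly [3, 11], although Balcan, Hanneke and Vaughan [3] expected small gains to be exceptional. We determine exactly how exceptional they are for classifiers obtained by thresholding a smooth score. We assume nothing about the distribution, and our activizer is not given a concept class.

The model is that of [9]. Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $\mathcal D$ be a distribution on $\mathcal X$, and let $h^*:\mathcal X\to\{-1,+1\}$ be the target. Write $er(h)=\mathcal D(h\ne h^*)$. An **active algorithm** with budget $n$ sees an i.i.d. sequence from $\mathcal D$ and may sequentially request $n$ of its labels. A **passive algorithm** receives the first $n$ examples with their labels. A **meta-algorithm** is an active algorithm that takes a passive algorithm as an argument. Our targets are

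$$h_{g,b}(x)=\operatorname{sign}(g(x)-b),$$

where the *score* $g:\mathbb R^d\to\mathbb R$ is infinitely differentiable, $b\in\mathbb R$ is the *threshold*, and $\operatorname{sign}(0)=+1$. These include linear separators, Gaussian kernel machines, and neural networks with smooth activations.

**Definition 1.** *The* **label complexity** *$\Lambda(\epsilon,h^*,\mathcal D)$ of an algorithm is the least $n_0$ such that its output has expected error at most $\epsilon$ for every $n\ge n_0$.*

**Definition 2.** *A meta-algorithm $\mathcal A_a$ has* **power** *$\alpha$ at $(h^*,\mathcal D)$ if, for every passive algorithm $\mathcal A_p$, there is a constant $c$ such that the label complexities $\Lambda_p$ of $\mathcal A_p$ and $\Lambda_a$ of $\mathcal A_a(\mathcal A_p,\cdot)$ satisfy*

$$\Lambda_a(c\epsilon,h^*,\mathcal D)=O\big(\Lambda_p(\epsilon,h^*,\mathcal D)^{\alpha}+\operatorname{polylog}(1/\epsilon)\big).$$

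Thus power $1/2$ replaces the passive label complexity by its square root. As in [9], the implied constants may depend on $h^*$ and $\mathcal D$.

We show that one meta-algorithm has power $\alpha$ for every distribution, every score, and all thresholds outside a set of Hausdorff dimension at most

$$\sigma(\alpha)=\frac{(d-1)(1-\alpha)}{(d-1)(1-\alpha)+2\alpha}.$$

This is optimal for every $d$ and $\alpha$, even if the score is linear and $\mathcal D$ is known. In the plane, for example, square-root savings can fail on a set of thresholds of dimension $1/3$, and no more. In every dimension, the savings are polynomial outside a set of dimension zero.

Earlier guarantees of large savings for such targets restrict the distribution. Castro and Nowak [6], Friedman [8] and Wang [17] assume regular densities. For halfspaces, Sharma [16] obtains logarithmic label complexity under full support with no mass on hyperplanes. For arbitrary distributions, the closest results are Hanneke's theorem and the universal rates of Hanneke, Karbasi, Moran and Velegkas [11]. These give the guarantees that hold for all targets in a class, but do not measure the set of targets that force a slow rate. Our result does not subsume them, since it concerns smooth scores rather than arbitrary VC classes. In form it resembles the Jarník–Besicovitch theorem on well-approximable numbers.

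## A Polynomial Activizer

Following [9], we label a large pool using few requests and pass it to $\mathcal A_p$. The known obstacle is a *star* [7, 12]: many candidate labelings, each departing from a common center at its own few points.

Smoothness makes these departures shallow. If a star has $N$ members whose scores are within $\lambda$ of the threshold at the relevant points, they cross it by only about $N^{-2/(d-1)}\lambda$. A small change of threshold therefore takes the target out of a given star.

The difficulty is that this change may place the target in a new star, with different companions. We show that this cannot happen many times in succession. Otherwise we could walk from star to star, choosing a random member each time, and the last labeling would retain information about every choice. That would produce more labelings than Sauer's lemma allows. The outcome is the following labeling procedure.

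**Proposition 1.** *For all rationals $\alpha\in(0,1)$ and $s\in(\sigma(\alpha),1)$, there are $\xi>0$ and a deterministic procedure $Label$ that labels any pool of $m$ points using at most $m^{\alpha-\xi}$ requests and has the following property. Let $g$ be a score, and let $I$ be a compact interval containing no critical value of $g$ on $\mathcal X$. For all sufficiently large $m$ and every pool of size $m$, the thresholds $b\in I$ at which $Label$ fails to recover all labels of $h_{g,b}$ can be covered by intervals $I_i$ with $\sum_i|I_i|^s\le m^{-\xi/2}$.*

Enumerate these pairs as $(\alpha_j,s_j)$, with corresponding $\xi_j$ and $Label_j$.

> **Meta-Algorithm 1:** $PolyActivizer(\mathcal A_p,n)$
> Input: passive algorithm $\mathcal A_p$, label budget $n\ge8$
> Output: classifier $\hat h$
>
> 0. Let $J=\lfloor\ln n\rfloor$ and $q=\lfloor n/J^2\rfloor$
> 1. For $j=1,\dots,J$
> 2. &emsp;Let $m_j$ be the largest power of two with $m_j^{\alpha_j}\le n/(2J)$, and let $t_j=\lfloor m_j^{\xi_j}\rfloor$
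> 3. &emsp;Label $t_j$ fresh pools of size $m_j$ with $Label_j$
> 4. &emsp;Run $\mathcal A_p$ on each pool, and let $h_j$ be the majority vote of the outputs
> 5. Compare each pair $h_i,h_j$ on $q$ fresh examples where they disagree, if such examples exist
> 6. Return the $h_j$ whose largest number of mistakes in a comparison is least

Steps 5 and 6 are the $ActiveSelect$ routine of [9]. Steps 3 and 5 each use at most $n/2$ labels in total.

**Theorem 1.** *For every distribution $\mathcal D$, score $g$ and $\alpha\in(0,1)$, the set of $b$ for which Meta-Algorithm 1 does not have power $\alpha$ at $(h_{g,b},\mathcal D)$ has Hausdorff dimension at most $\sigma(\alpha)$.*

For the converse, write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ and $g_w(z,y)=y+\langle w,z\rangle$.

**Theorem 2.** *There are a distribution $\mathcal D$ and a set $W\subseteq[0,1]^{d-1}$ of measure at least $3/4$ with the following property. For every active algorithm, almost every $w\in W$, and every $\alpha\in(0,1)$,*

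$$\dim_H\Big\{b:\ \limsup_{\epsilon\to0}\frac{\log\Lambda_a(\epsilon,h_{g_w,b},\mathcal D)}{\log(1/\epsilon)}>\alpha\Big\}\ \ge\ \sigma(\alpha).$$

Every VC class, and in particular the linear separators, has a passive algorithm with $\Lambda_p=O(1/\epsilon)$ [13]. So Theorem 2 shows that no meta-algorithm improves the bound in Theorem 1.

**Corollary 1.** *Fix any $\mathcal D$ and $g$.*

1. *Outside a set of thresholds of dimension zero, Meta-Algorithm 1 has some power $\alpha<1$.*
2. *If $b$ is random and its distribution function is Hölder of order $s\in(0,1]$, then almost surely Meta-Algorithm 1 has every power $\alpha>\sigma(s)$.*
3. *If the classifiers $h_{g,b}$ lie in a known VC class, one active algorithm achieves, for every $\alpha\in(0,1)$, label complexity $O(\epsilon^{-\alpha})$ outside a set of thresholds of dimension at most $\sigma(\alpha)$.*

The first part follows by letting $\alpha\uparrow1$. The second holds because $\sigma$ is a decreasing involution of $[0,1]$, and such a law gives no mass to sets of dimension below $s$. The third follows from [13].

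## The Structure of Stars

We use two published facts.

**Convex approximation** ([5] with Carathéodory's theorem; see also [1]). For $0<t\le1$, every finite subset $A$ of the unit ball of $\mathbb R^d$ has a subset of size $O_d(t^{-(d-1)/2})$ whose convex hull is within distance $t$ of every point of $A$.

**The Yomdin–Gromov lemma** (see [4]). For every semialgebraic family of subsets of $[-1,1]^L$ of dimension at most $d-1$, there is a constant $C$ such that each member is covered by the images of $C$ maps of class $C^2$ on $(0,1)^{d-1}$, whose first and second partial derivatives are bounded by $C$.

Fix $\alpha,s$ as in Proposition 1, and put $\beta=2/(d-1)$. The condition $s>\sigma(\alpha)$ says that $(1-\alpha)(1-s)<\beta\alpha s$. We can therefore choose a rational $\xi>0$ so small that $a=\alpha-(d+4)\xi$ satisfies

$$a\ge\xi,\qquad \beta a\ge3\xi,\qquad (1-a)(1-s)-\beta as\le-(d+3)\xi.\tag{1}$$

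Let $k=\lceil2/(s\xi)\rceil$. Let $L$ be the dimension of the space spanned by $y$ and the polynomials in $z$ of degree at most $k$. Set

$$\gamma=\frac{s\xi}{4L},\qquad T=\Big\lceil\frac{8(L+1)}{\gamma\xi}\Big\rceil,\qquad \delta=m^{-2/s},\qquad \tau=m^{\xi-\beta a},\qquad \ell=\lceil\ln m\rceil.$$

Note that $\tau\le m^{-2\xi}$. In this section, constants depend only on $d,\alpha,s,\xi$, and $m$ is large in terms of them.

Let $U\subset\mathbb R^d$ have at most $m$ points. Let $\mathcal F$ consist of the functions on $U$ of the form $f(z,y)=y-P(z)$, with $\deg P\le k$, that satisfy $\delta\le|f|\le1$ throughout $U$. By Sauer's lemma, their signs give at most $(m+1)^L$ labelings.

Given a labeling $c$ of $U$, say that $f$ *dissents* at $x$ if $\operatorname{sign}f(x)\ne c(x)$. A **star** with center $c$ is a finite set $\Sigma\subseteq\mathcal F$ in which every member dissents somewhere and at most $\ell$ members dissent at any one point. Subsets of stars are stars. Everything below applies equally to $-\mathcal F$, by reflecting $y$.

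**Lemma 1.** *Suppose each member $f$ of a star $\Sigma$ has a point $x_f$ with $c(x_f)=-1$ and $f(x_f)\ge r>0$. Suppose also that $|f'(x_f)|\le H$ for all $f,f'\in\Sigma$. Then $|\Sigma|=O\big(\ell\,(H/r)^{1/\beta}\big)$.*

*Proof.* Let $A=\{x_f:f\in\Sigma\}$ and fix $f_0\in\Sigma$. Represent each $(f-f_0)/(2H)$ by a polynomial in $z$ of degree at most $k$. These polynomials are bounded by $1$ on $A$. Choose among them a basis of their span with largest absolute determinant, and pad it with zeros to obtain $u=(u_1,\dots,u_L)$. By Cramer's rule, each of them equals $\langle\theta_f,u\rangle$ for some $\theta_f\in[-1,1]^L$.

The set $u(\mathbb R^{d-1})\cap[-1,1]^L$ belongs to a semialgebraic family depending only on $d$ and $k$. Cover it by $O(1)$ Yomdin–Gromov maps $\psi$. Assign each $x=(z,y)\in A$ to one such map and to a point $v_x$ with $\psi(v_x)=u(z)$. With $t_x=f_0(x)/(2H)$ and $G_f=\langle\theta_f,\psi\rangle$, we have

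$$f(x)/(2H)=t_x+G_f(v_x).$$

The gradient and Hessian of $G_f$ have norm at most a constant $B$.

Lift $x$ to $\hat x=(v_x,\ t_x-B|v_x|^2)$, which lies in a ball of constant radius in $\mathbb R^d$. Taylor's theorem gives

$$G_f(v)\ge G_f(v_0)+\langle\nabla G_f(v_0),v-v_0\rangle-B|v-v_0|^2.$$

Take $v_0=v_{x_f}$. We obtain an affine function $\Phi_f$ with gradient of norm $O(1)$ such that $f(x)/(2H)\ge\Phi_f(\hat x)$ for all $x$ assigned to the same map as $x_f$, with equality at $x_f$.

For each map, apply convex approximation to its lifted points, with accuracy a small constant times $r/H$. This selects a set $S\subseteq A$ of total size $O((H/r)^{1/\beta})$. For every $f$, some $x\in S$ assigned to the same map as $x_f$ satisfies

$$\Phi_f(\hat x)\ge\Phi_f(\hat x_f)-r/(4H)>0.$$

Since $c=-1$ on $A$, every member dissents somewhere in $S$. Hence $|\Sigma|\le\ell|S|$. ∎

Call a star $\Sigma$ **regular at scale $\lambda$** if $|\Sigma|\ge m^a$ and there is a function $R:U\to(0,1]$ such that:

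- **(R1)** If $f\in\Sigma$ dissents at $x$, then $|f(x)|\le\tau\lambda$.
- **(R2)** Each $f\in\Sigma$ has a *witness* $x_f$ with $f(x_f)>0$, $c(x_f)=-1$ and $\lambda\le R(x_f)\le2\lambda$.
- **(R3)** For every $x\in U$, all members satisfy $|f(x)|\le R(x)$. For every $t>0$, the fraction of members with $|f(x)|\le t$ is at most $\ell^3(t/R(x))^\gamma$.

We consider only the $O(\ell)$ scales that are powers of two in $[\delta/2,1]$. A regular star forces $\delta\le\tau\lambda$, by (R1). The extremal choice in the next proof is modeled on Wolff's two-ends reduction [18].

**Lemma 2.** *Every star of size at least $m^{a+\xi}$ contains, possibly after negation, a nonempty set $\Sigma$ whose subsets of size at least $|\Sigma|/\ell$ are all regular at one common scale.*

*Proof.* For each member $f$, let $x_f$ maximize $|f(x)|$ among the points where $f$ dissents. At the cost of a factor $O(\ell)$ in size, and possibly negating, pass to a subset $\Sigma_0$ on which $r\le f(x_f)<2r$ for some $r>0$.

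Work in the linear span of $\mathcal F$, which has dimension at most $L$, and let $B_\infty$ be its unit ball in the supremum norm on $U$. For $S\subseteq\Sigma_0$, put

$$K(S)=\operatorname{conv}(S\cup-S\cup\delta B_\infty).$$

Choose a nonempty $\Sigma_1\subseteq\Sigma_0$ maximizing $|S|/\operatorname{vol}(K(S))^\gamma$. Since $\delta B_\infty\subseteq K(S)\subseteq B_\infty$,

$$|\Sigma_1|\ge\delta^{\gamma L}|\Sigma_0|=m^{-\xi/2}|\Sigma_0|.$$

Let $R(x)=\max_{f\in\Sigma_1}|f(x)|$. This is also the maximum of $u(x)$ over $u\in K(\Sigma_1)$. The slab $\{u:|u(x)|\le t\}$ contains at most a fraction $Lt/R(x)$ of the volume of $K(\Sigma_1)$. Indeed, the central section of a symmetric convex body is the largest of its parallel sections, and the body contains a double cone over it of height $R(x)$ on each side.

Let $S=\{f\in\Sigma_1:|f(x)|\le t\}$. If $S$ is nonempty, then $t\ge\delta$, so $K(S)$ lies in this slab. Maximality gives

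$$|S|\le(Lt/R(x))^\gamma|\Sigma_1|.\tag{2}$$

At the cost of another factor $O(\ell)$, pass to $\Sigma\subseteq\Sigma_1$ on which $\lambda\le R(x_f)<2\lambda$ for one scale $\lambda$. A subset of size at least $|\Sigma|/\ell$ has $\Omega(m^{a+\xi/2}/\ell^3)$ members, hence at least $m^a$. It satisfies (R2) by construction. It also contains an $\Omega(\ell^{-2})$ fraction of $\Sigma_1$, so (2) gives (R3).

Finally, Lemma 1 with $H=2\lambda$ gives $r=O(\ell^\beta m^{-\beta a}\lambda)$. Thus $2r\le\tau\lambda$, which proves (R1). ∎

Fix a scale $\lambda$, and write $f\to f'$ if

$$2\tau\lambda\le f'-f\le m^{-\xi}\lambda\quad\text{throughout }U.$$

Put $\mathcal F_0=\mathcal F$. For $j\ge1$, let $\mathcal B_j$ be the union of all regular stars at scale $\lambda$ contained in $\mathcal F_{j-1}$, and let

$$\mathcal F_j=\{f\in\mathcal F:f\to f'\text{ for some }f'\in\mathcal B_j\}.$$

By induction, both sequences are decreasing.

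**Lemma 3.** *$\mathcal B_T=\emptyset$, and hence $\mathcal F_T=\emptyset$.*

*Proof.* Suppose not, and take a regular star $\Sigma_1\subseteq\mathcal F_{T-1}$. We define a random walk. Given a regular star $\Sigma_i\subseteq\mathcal F_{T-i}$, draw $f_i$ uniformly from it. If $i<T$, choose by a fixed rule some $f_i'$ with $f_i\to f_i'$, and a regular star $\Sigma_{i+1}\subseteq\mathcal F_{T-i-1}$ containing $f_i'$. Each $\Sigma_i$ comes with a center $c_i$, a function $R_i$ and witnesses. Let $Y=\operatorname{sign}f_T$.

By (R1),

$$|f_i'(x)|>\tau\lambda\quad\Longrightarrow\quad c_{i+1}(x)=\operatorname{sign}f_i'(x).\tag{3}$$

Also, given the past, $f_i$ dissents from $c_i$ at any specified point with probability at most $\ell m^{-a}$.

*The chosen witness stays positive.* Let $x$ be the witness of $f_j$ in $\Sigma_j$. Whenever $f_i(x)>0$, we have $f_i'(x)>2\tau\lambda$, and so $c_{i+1}(x)=+1$. Therefore $Y(x)=+1$ unless a later draw dissents at $x$. This has probability at most $T\ell m^{-a}$.

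*Most witnesses stay negative.* Condition on the walk up to the choice of $\Sigma_j$, and fix any of its witnesses $x$. Thus $c_j(x)=-1$ and $R_j(x)\ge\lambda$. Put $Z_i=R_i(x)/|f_i(x)|\ge1$. By (R3), given the past, $\mathbb P(Z_i\ge t)\le\ell^3t^{-\gamma}$, and so $\mathbb E Z_i^{\gamma/2}\le2\ell^3$. Markov's inequality yields

$$\mathbb P\Big(\prod_{i=j}^T Z_i>m^{\xi/2}\Big)\le(2\ell^3)^Tm^{-\gamma\xi/4}.$$

Suppose this product is at most $m^{\xi/2}$ and none of $f_j,\dots,f_T$ dissents at $x$. We claim that, for all $i\ge j$,

$$f_i(x)\le-\frac{2^{-(i-j)}\lambda}{Z_j\cdots Z_i}\le-2^{-T}m^{-\xi/2}\lambda.$$

This holds for $i=j$. If it holds for $i<T$, then $f_i'-f_i\le m^{-\xi}\lambda$ gives $f_i'(x)\le f_i(x)/2<-\tau\lambda$. By (3), $c_{i+1}(x)=-1$. By (R3), $R_{i+1}(x)\ge|f_i(x)|/2$. The claim follows for $i+1$, and in the end $Y(x)=-1$.

*Counting labelings.* For a labeling $\omega$, let $\Sigma_j(\omega)$ be the set of members of $\Sigma_j$ whose witnesses are positive under $\omega$. Since $a\ge\gamma\xi/4$, we have shown that

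$$\mathbb E\big[|\Sigma_j(Y)|/|\Sigma_j|\big]\le m^{-\gamma\xi/4+o(1)}.$$

Put $\eta=m^{-\gamma\xi/8}$. Let $E_\omega$ be the event that, for every $j\le T$, both $f_j\in\Sigma_j(\omega)$ and $|\Sigma_j(\omega)|\le\eta|\Sigma_j|$ hold. The two preceding steps and Markov's inequality show that $E_Y$ holds with probability $1-o(1)$.

For each fixed $\omega$, successive conditioning gives $\mathbb P(E_\omega)\le\eta^T\le m^{-L-1}$. But $Y$ takes at most $(m+1)^L$ values, a contradiction. ∎

**Lemma 4.** *There are $O(\ell)$ exceptional sets $F\subseteq\mathcal F$, each with a scale $\lambda\in[\delta/\tau,1]$, such that:*

1. *Each $f\in F$ satisfies $|f(x)|\le2\lambda$ for at least $m^a/\ell$ points $x\in U$.*
2. *No $f,f'\in F$ satisfy $f\to f'$ at scale $\lambda$.*
3. *One procedure, using at most $m^{a+2\xi}$ requests, finds $\operatorname{sign}f$ for every $f\in\mathcal F$ outside the exceptional sets.*

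*Proof.* Take the nonempty sets $\mathcal B_j\setminus\mathcal F_j$, over all $j\le T$ and all scales, together with the negatives of the corresponding sets for $-\mathcal F$. A regular star has at least $m^a/\ell$ distinct witnesses, so (R2) and (R3) give part 1. Part 2 follows from the definition of $\mathcal F_j$. Both properties are preserved by negation.

Let $\mathcal G$ be the rest of $\mathcal F$, and put $M=\lceil m^{a+\xi}\rceil$. We claim that $\mathcal G$ contains no star of size $M$. Otherwise, take $\Sigma$ and its scale from Lemma 2, assuming by symmetry that no negation is needed. By Lemma 3, the $T$ sets $\mathcal F_{j-1}\setminus\mathcal F_j$ partition $\mathcal F$. One of them contains at least $|\Sigma|/T\ge|\Sigma|/\ell$ members of $\Sigma$. These members form a regular star in $\mathcal F_{j-1}$, so they lie in $\mathcal B_j\setminus\mathcal F_j$. This contradicts $\Sigma\subseteq\mathcal G$.

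The procedure is greedy splitting, as in [7]. Let $V$ be the set of labelings from $\mathcal G$ that agree with the answers so far. If $|V|\ge2$, we claim that some point has its minority label in at least a fraction $1/(4M)$ of $V$.

Suppose not. Then $|V|>4M$. Let $c$ be the majority labeling, and keep each member of $V\setminus\{c\}$ independently with probability $4M/|V|$. By Chebyshev's inequality, at least $M$ are kept with probability at least $1-1/M$. At each point the expected number of kept dissenters is at most one, so this number exceeds $\ell$ with probability at most $1/\ell!=o(1/m)$. Some outcome therefore gives a star of size $M$ in $\mathcal G$, which is impossible.

Requesting such points reduces $V$ to one labeling within $4ML\ln(m+1)+1\le m^{a+2\xi}$ requests, whatever the answers are. If $\mathcal G$ is empty, the procedure returns an arbitrary labeling. ∎

For fixed $m$, all these constructions are semialgebraic in $U$, because $\gamma$ is rational and a star has at most $m\ell$ members. The procedure is therefore measurable.

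## From Stars to Label Complexity

*Proof of Proposition 1.* Divide $\mathcal X$ into cubes of side $\rho=1/\lceil m^\xi\rceil$. On the pool points in each cube, run the procedure of Lemma 4 for each of the $2d$ choices of a signed coordinate as $y$. Add the two constant labelings to the resulting candidates. While two distinct candidates remain, request a label on which they differ and discard those that are wrong.

This labels a cube correctly whenever one of its candidates is correct. For large $m$, the total number of requests is at most $m^{a+(d+3)\xi}=m^{\alpha-\xi}$. For smaller $m$, return any labeling.

Now fix $g$ and $I$, and let constants depend on them. The gradient of $g$ is bounded away from zero on $\mathcal X\cap g^{-1}(I)$. Consider a cube $Q$. If $b\notin g(Q)$, a constant labeling is correct on $Q$. If $g(Q)$ meets $I$, we can choose a signed coordinate $y$ such that $\partial_yg$ is bounded below by a positive constant on a neighborhood of $Q$ of fixed radius.

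For large $m$ and $b\in g(Q)\cap I$, the implicit function theorem then gives

$$h_{g,b}(z,y)=\operatorname{sign}(y-\zeta_b(z))\quad\text{on }Q.$$

The derivatives of $\zeta_b$ up to order $k+1$ are bounded by a constant. The quantities $|y-\zeta_b(z)|$ and $|g(z,y)-b|$ are within constant factors of each other. For $b<b'$ and a constant $C$,

$$(b'-b)/C\le\zeta_{b'}-\zeta_b\le C(b'-b).\tag{4}$$

Let $P_b$ be the Taylor polynomial of $\zeta_b$ of degree $k$ at the center of the projection of $Q$. On that projection, its error is $O(\rho^{k+1})$, which is at most $\delta$. Put $f_b=y-P_b$.

Discard the thresholds within a large constant times $\delta$ of $g(x)$ for some pool point $x$. These $m$ intervals contribute $O(m\delta^s)=O(1/m)$ to $\sum_i|I_i|^s$. For each remaining $b\in g(Q)\cap I$, the function $f_b$ has the correct signs and belongs to the family $\mathcal F$ of $Q$. So $Q$ is labeled correctly unless $f_b$ lies in an exceptional set.

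Fix an exceptional set $F$ with scale $\lambda$, and let $E$ be the set of these $b$ with $f_b\in F$. Divide the line into intervals of length $\lambda$. By Lemma 4(1), each $b\in E$ is within $O(\lambda)$ of $g(x)$ for at least $m^a/\ell$ pool points. Each pool point is this close to only $O(1)$ of the intervals. Hence the number of intervals meeting $E$ is

$$O\big(\min\{1/\lambda,\ \ell m^{1-a}\}\big)=O\big(\lambda^{-s}(\ell m^{1-a})^{1-s}\big).$$

Subdivide each of them into $O(m^\xi)$ pieces of length at most $m^{-\xi}\lambda/(2C)$. Suppose $b<b'$ are points of $E$ in one piece with $b'-b\ge4C\tau\lambda$. Then (4) and $\delta\le\tau\lambda$ give

$$2\tau\lambda\le f_b-f_{b'}\le m^{-\xi}\lambda,$$

contrary to Lemma 4(2). So each piece meets $E$ in a set of diameter $O(\tau\lambda)$. By (1), the contribution of $E$ to $\sum_i|I_i|^s$ is

$$O\big(m^\xi(\ell m^{1-a})^{1-s}\tau^s\big)=O\big(\ell m^{-(d+1)\xi}\big).$$

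There are $O(m^{d\xi})$ cubes, each with $O(\ell)$ exceptional sets. The total is $O(\ell^2m^{-\xi}+1/m)$, which is at most $m^{-\xi/2}$ for large $m$. ∎

We need two further standard facts. The critical values of a $C^\infty$ function have Hausdorff dimension zero [15]. Every Borel set of reals of dimension greater than $s$ carries a probability measure $\mu$ with $\mu(I')=O(|I'|^s)$ for all intervals $I'$ (Frostman's lemma [14]).

*Proof of Theorem 1.* Let $p_{j,i}(b)$ be the probability that $Label_j$ fails on a random pool of size $2^i$. Let $E_j$ be the Borel set of $b$ for which $p_{j,i}(b)>1/4$ for infinitely many $i$.

We claim that $\dim_HE_j\le s_j$. The noncritical values form an open set whose complement has dimension zero. So if the claim fails, some compact interval $I$ of noncritical values has $\dim_H(E_j\cap I)>s_j$. Take a Frostman measure $\mu$ of exponent $s_j$ on $E_j\cap I$. Proposition 1 and Fubini's theorem give

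$$\int p_{j,i}\,d\mu=O(2^{-i\xi_j/2}).$$

Hence $\sum_ip_{j,i}(b)<\infty$ for $\mu$-almost every $b$, contradicting $\mu(E_j)=1$.

Now let $\alpha_j<\alpha$ and $b\notin E_j$. For large $n$ we have $j\le J$ and $m_j\ge n^{1/\alpha}$, and each pool in round $j$ is labeled correctly with probability at least $3/4$. By Hoeffding's inequality, at least $2t_j/3$ pools are correct, except with probability $e^{-t_j/72}$.

Suppose also that $n\ge\Lambda_p(\epsilon,h_{g,b},\mathcal D)^\alpha$. Consider the $t_j$ classifiers that $\mathcal A_p$ would return on the correctly labeled pools. Each has expected error at most $\epsilon$. On the event above, at least $t_j/6$ of them err wherever the vote $h_j$ errs. Therefore

$$\mathbb E\,er(h_j)\le6\epsilon+e^{-t_j/72}.$$

Let $h$ be the best of $h_1,\dots,h_J$. Except with probability $2Je^{-q/32}$, every comparison involving $h$ estimates the conditional error rates to within $1/8$. Since $h$ errs on at most half of each disagreement region, it then makes at most $5q/8$ mistakes in each comparison. The same bound holds for $\hat h$, by Step 6. So $\hat h$ errs on at most $3/4$ of the region where it disagrees with $h$, and $er(\hat h)\le3er(h)$. Altogether,

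$$\mathbb E\,er(\hat h)\le18\epsilon+3e^{-t_j/72}+2Je^{-q/32}.$$

Both $t_j$ and $q$ grow polynomially in $n$, so this is at most $20\epsilon$ once $n\ge\operatorname{polylog}(1/\epsilon)$.

Power $\alpha$ therefore holds outside $E_j$ whenever $\alpha_j<\alpha$. By continuity, the infimum of $s_j$ over these $j$ is $\sigma(\alpha)$. ∎

## A Matching Lower Bound

We stack and nest copies of Dasgupta's example of points in convex position [7]. To obtain bounds for individual targets, we average over a random target, in the manner of Antos and Lugosi [2]. Apart from $\beta=2/(d-1)$ and $\sigma$, the parameters in this section are new.

*Proof of Theorem 2.* We use the supremum norm for cubes and their radii. Each $g_w$ with $w\in[0,1]^{d-1}$ is $d$-Lipschitz in this norm.

*The distribution.* Enumerate the rationals in $(0,1)$. To the $j$th, assign a root cube with center $(\frac12,\dots,\frac12,2^{-j})$, radius $r_0=2^{-j}/(8d)$ and mass $\pi_0=2^{-j}$. The ranges of $g_w$ on these cubes are disjoint, and their order does not depend on $w$.

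Fix one root, and call its rational $a$. For $k\ge1$, put

$$m_k=2^{k!},\qquad n_k=\lceil m_k^{a/(d-1)}\rceil,\qquad N_k=n_k^{d-1},\qquad M_k=2\lceil m_k^{1-a}\rceil,$$

$$\kappa_k=\frac{2^{-j-k}}{8d},\qquad \rho_k=\frac{r_{k-1}}{4dM_k},\qquad r_k=\frac{\kappa_k\rho_k}{4dn_k^2}.$$

Divide $[0,1]^{d-1}$ into $N_k$ cells of side $1/n_k$. For each cell center $v$, let $p_v=(v,-\|v\|_2^2/2)$.

A cube of level $k-1$ with center $o$ contains $M_k$ *clusters*. Cluster $i$ consists of the $N_k$ cubes of radius $r_k$ centered at $o+\rho_k(2di\,e_d+p_v)$, where $e_d$ is the last coordinate vector. These level-$k$ cubes are disjoint and lie in their parent. Dividing each parent's mass equally among its children defines $\mathcal D$. The mass $\pi_k$ and radius $r_k$ of a level-$k$ cube satisfy

$$\pi_k=m_k^{-1+o(1)},\qquad r_k=m_k^{-(1-a+\beta a)+o(1)}.$$

*The targets.* Let $W$ consist of those $w$ that, for every root and every $k$, are at distance at least $\kappa_k/n_k$ from the boundary of their cell. The excluded measure is at most $\sum_{j,k}2^{-j-k}/4=1/4$. Write $v_k(w)$ for the center of the cell containing $w$. We have

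$$g_w(p_v)=\tfrac12\big(\|w\|_2^2-\|w-v\|_2^2\big).$$

In particular $|g_w(p_v)|\le(d-1)/2$, so the ranges of $g_w$ on consecutive clusters are in increasing order and at least $\rho_k$ apart. For $w\in W$, the value at $v_k(w)$ exceeds all the others by at least $\kappa_k/n_k^2$. By the choice of $r_k$, the range of $g_w$ on the corresponding *top cube* lies strictly above its range on the rest of the cluster.

Draw $w$ uniformly from $W$, and independently draw each $i_k$ uniformly from $\{1,\dots,M_k/2\}$. Starting at the root, move at level $k$ to the top cube of cluster $i_k$. These cubes shrink to a point $x^*$. Let $b=g_w(x^*)$, and take $h_{g_w,b}$ as the target.

At each level, the clusters above the chosen one are positive and those below are negative. The other cubes of the chosen cluster are negative. At least half the mass of the chosen cube is positive.

*Dimension.* Let $\nu_w$ be the law of $b$ given $w$. Each choice of $i_1,\dots,i_k$ has probability

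$$u_k=\prod_{l\le k}\frac2{M_l}=m_k^{-(1-a)+o(1)}=r_k^{\sigma(a)+o(1)},$$

and different choices give values of $b$ at least $\rho_k$ apart. An interval of length $t\in[\rho_{k+1},\rho_k)$ thus meets the values from at most one level-$k$ choice, and from at most $2t/\rho_{k+1}$ level-$(k+1)$ choices. For $0<s<\sigma(a)$, its mass is at most

$$u_k\min\{1,16dt/r_k\}\le u_k(16dt/r_k)^s=O(t^s).$$

Every set of full $\nu_w$-measure therefore has dimension at least $\sigma(a)$.

*Hardness.* Fix an active algorithm, a level $k$ and a budget $n$. Condition on the unlabeled sequence, the algorithm's randomness, and $i_1,\dots,i_k$. The chosen level-$k$ cluster $A$ then has at most $N_1\cdots N_{k-1}=m_k^{o(1)}$ possible values.

Each possible $A$ determines the target on the support of $\mathcal D$ outside $A$. Extend that labeling by $-1$ on $A$, and consider the algorithm's run on it. This reference run queries at most $n$ cubes of $A$. If the true chosen cluster is $A$ and its top cube is not among them, the true run coincides with the reference run.

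Two targets passing through different cubes of $A$ disagree on mass at least $\pi_k$. So the reference output can have error below $\pi_k/2$ for targets passing through at most one cube of $A$. Each value of $v_k(w)$ has probability at most $4/(3N_k)$. A union bound over $A$ gives

$$\mathbb P\big(er(\hat h_n)<\pi_k/2\big)\le\frac43N_1\cdots N_{k-1}\frac{n+1}{N_k}.$$

Take $n=\lfloor m_k^{a'}\rfloor$ for a rational $a'\in(0,a)$. These bounds are summable in $k$. By Fubini's theorem, for almost every $w\in W$ and $\nu_w$-almost every $b$, the expected error at this budget is at least $\pi_k/4$ for all large $k$. Hence $\Lambda_a(\pi_k/5,h_{g_w,b},\mathcal D)>\lfloor m_k^{a'}\rfloor$, and the limit superior in the theorem is at least $a'$.

There are only countably many pairs $(a',a)$, so one null set of $w$ serves for all of them. Given $\alpha$, choose rationals $\alpha<a'<a$ and let $a\downarrow\alpha$. ∎

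## Open Problems

Our upper bound approximates the boundary by polynomials of high degree. For scores with a fixed number of derivatives, the approximation error should enter the exponent, and we do not know the resulting law. The exact law is also open for piecewise linear scores such as ReLU networks, where corners of the boundary invalidate Lemma 1.

Meta-Algorithm 1 is designed only to save labels. Its constants are large, and computing the sets $\mathcal F_j$ is impractical. It would be useful to know whether a simple rule, such as querying by the disagreement of a committee, attains $\sigma(\alpha)$. Finally, we have treated only noise-free labels. When the noise rate approaches $1/2$ at the boundary, the shallow crossings studied here are both harder to detect and less costly to miss, and the corresponding dimension remains to be determined.
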